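# A SHORT PROOF OF THE BERRY–ESSÉEN THEOREM FOR DENSITY ESTIMATION IN MARKOV SEQUENCES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Berry–Esséen theorems of Basu and Sahoo (1998) for kernel estimates from a stationary Markov sequence satisfying the condition $G_2$. One induction replaces blocking and spectral perturbation. For bounded probability kernels, at a point where the density is positive and continuous, the standardized estimates of the density and the joint density approach normality at the rates $(nh)^{-1/2}$ and $(nh^2)^{-1/2}$. For $h\asymp n^{-1/5}$, bounded smooth joint densities and centred kernels with second moments, the joint and transition density estimates centred at their true positive values have the rate $n^{-1/10}$, which cannot in general be improved. The transition estimate is scaled by its asymptotic standard deviation, or by the exact one under a domination condition on the kernels.

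*Key words:* Kernel density estimate, Berry–Esséen theorem, $G_2$-Markov sequence, transition density.

*AMS Subject Classification No.:* Primary 62G07; Secondary 60F05, 60J05.

## 1. Introduction

Kernel density estimates for Markov observations were studied by Roussas (1969) under Doeblin's condition, and Prakasa Rao (1977) gave a Berry–Esséen bound in that setting. Rosenblatt (1970) proved asymptotic normality under a weaker condition.

A stationary Markov sequence $\{X_j\}$ satisfies Rosenblatt's condition $G_2$ if, for some integer $N\ge1$ and some $0<\rho<1$,

$$E\big[\{E(v(X_N)\mid X_0)\}^2\big]\le\rho^2\,E\,v^2(X_0)\tag{1.1}$$

for every bounded Borel function $v$ with $Ev(X_0)=0$. (The square is misplaced in formula (1.1) of Basu and Sahoo (1998).)

Under $G_2$, with window-width $h$ of order $n^{-1/5}$, Basu and Sahoo (1998) state four rates of convergence to normality. Their argument uses big and small blocks together with exponential inequalities. The table compares their rates with those proved below; $\tau>0$ is arbitrarily small.

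| Estimate and centring | Basu and Sahoo | Present paper |
|---|---|---|
| density, at its mean | $n^{-1/5}$ (Theorem 3.3) | $n^{-2/5}$ (Theorem 3.2) |
| joint density, at its mean | $n^{-1/7}(\log n)^3$ (Theorem 4.1) | $n^{-3/10}$ (Theorem 4.1) |
| joint density, at the true value | $n^{-1/10+\tau}$ (Theorem 4.2) | $n^{-1/10}$ (Theorem 4.2) |
| transition density, at the true value | $n^{-1/10+\tau}$ (Theorem 5.2) | $n^{-1/10}$ (Theorem 5.1) |

In every row the density being estimated must be positive at the point. The last two rows use the boundedness, smoothness and moment assumptions of Basu and Sahoo. In the last row the variance is the asymptotic one unless the kernels satisfy a domination condition, and uniformity is over sequences that satisfy the assumptions with common constants. Examples in Section 6 show that neither qualification can simply be dropped.

The usual alternative to blocking is the spectral method of Nagaev (1957). Lezaud (2001) obtained explicit Berry–Esséen bounds for reversible processes from Kato's perturbation theory. Hervé and Pène (2010) and Ferré, Hervé and Ledoux (2012) treated $G_2$-sequences through the Keller–Liverani theorem, and Kloeckner (2019) used quantitative perturbation theory in Banach algebras. By martingale methods, Dedecker, Merlevède and Rio (2022, Section 4.2) obtained for bounded $\rho$-mixing summands, under a variance condition, the rate $V^{-1/4}(\log V)^{1/2}$, where $V$ is the variance of the sum. For $V\asymp nh$ this is $n^{-1/5}(\log n)^{1/2}$.

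Our proof uses no blocks, martingales, eigenvalues or perturbation theorem. We show by induction that one more observation multiplies the moment generating function by a factor close to one. Cauchy's estimates and Esséen's smoothing lemma then finish the argument.

The ingredients have precedents. Heinrich (1982) factorized characteristic functions of dependent sums into successive ratios. Our induction expresses the invariance of a complex cone, an idea of Rugh (2010) which Dubois (2011) applied to Berry–Esséen bounds for expanding maps; we need none of the accompanying contraction theory. The step from an analytic bound on the logarithm to normal approximation goes back to Statulevičius (1966), and is used for Markov chains by Dolgopyat and Hafouta (2023). Our contribution is the short form these ideas take in $L^2$, where they retain the small variance of a kernel summand.

Section 2 fixes the notation. Section 3 proves the main theorem, for the density. Sections 4 and 5 treat the joint and transition densities, and Section 6 contains remarks. We write $a\ll b$ for $a=O(b)$, $V$ for variance, $\Phi$ for the standard normal distribution function, and

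$$\Delta(W)=\sup_t|P(W\le t)-\Phi(t)|.$$

## 2. The Condition $G_2$ and the Kernel Estimates

Let $\{X_j\}_{j\ge0}$ be a real stationary Markov sequence satisfying (1.1). Let $f(x)$ be the density of $X_1$ and, in Sections 4–6, let $f(x,y)$ be that of $(X_1,X_2)$. Let $K$ and $K_2$ be bounded probability densities on $\mathbb R$ and $\mathbb R^2$, and let $0<h=h(n)\to0$. The estimates are

$$\hat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad \hat f_n(x,y)=\frac1{nh^2}\sum_{j=1}^{n-1}K_2\Big(\frac{x-X_j}h,\frac{y-X_{j+1}}h\Big).$$

To treat them together, let $\{Y_j\}$ be either of the Markov sequences $Y_j=X_j$ ($d=1$) and $Y_j=(X_j,X_{j+1})$ ($d=2$). Write $\nu$ for the law of $Y_0$, $\nu(v)=\int v\,d\nu$, and $\|\cdot\|$ for the norm of complex $L^2(\nu)$ and the associated operator norm. Put

$$Tv(Y_0)=E(v(Y_1)\mid Y_0),\qquad Qv=Tv-\nu(v),\qquad q_k=\|Q^k\|.$$

Then $Q^kv=T^kv-\nu(v)$ for $k\ge1$, and $\|Q\|\le1$.

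For $d=1$, condition (1.1) says that $q_N\le\rho$. For $d=2$ and $k\ge1$ we have $E(v(Y_k)\mid Y_0)=E(\bar v(X_k)\mid X_1)$, where $\bar v(X_0)=E(v(Y_0)\mid X_0)$, so only one step is lost. In both cases

$$q_k\le\rho^{\lfloor (k-1)/N\rfloor}\quad(k\ge1),\qquad 1\le A:=\sum_{k\ge0}q_k\le1+\frac N{1-\rho}.\tag{2.1}$$

For real $v$, the Cauchy–Schwarz inequality gives

$$|\mathrm{Cov}(v(Y_0),v(Y_k))|\le q_k\|v\|^2,\qquad V\Big(\sum_{j=1}^nv(Y_j)\Big)\le2An\|v\|^2.\tag{2.2}$$

## 3. Rate of Convergence to Normality of the Density Estimate

Let $g$ be a bounded real function with $\nu(g)=0$, and put

$$s=\|g\|,\qquad S_n=\sum_{j=1}^ng(Y_j),\qquad\sigma_n^2=V(S_n),\qquad r=\frac1{7A^2}.$$

**LEMMA 3.1.** *If $|g|\le1$, then $Ee^{zS_n}=e^{\Lambda_n(z)}$ in the complex disc $|z|<r$, where $\Lambda_n$ is analytic, $\Lambda_n(0)=0$ and $|\Lambda_n(z)|\le ns^2$.*

PROOF. The norm $\|v\|_*=\sum_{k\ge0}\|Q^kv\|$ satisfies

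$$\|v\|\le\|v\|_*\le A\|v\|,\qquad\|Qv\|_*=\|v\|_*-\|v\|\le(1-1/A)\|v\|_*.$$

Fix $z$ and put $u=e^{zg}-1$, so that $|u|\le2r|g|$ and $|u-zg|\le r^2g^2$. We show by induction that $M_n=Ee^{zS_n}$ is not zero and that

$$E(e^{zS_n}\mid Y_0)=M_n\{1+w_n(Y_0)\},\qquad\nu(w_n)=0,\qquad\|w_n\|_*\le s.$$

For $n=0$ take $w_0=0$. If the claim holds for $n$, the Markov property shows that $E(e^{zS_{n+1}}\mid Y_0)$ is the value at $Y_0$ of

$$M_n\,T[(1+u)(1+w_n)]=M_n\{\lambda_n+Q(w_n+u+uw_n)\},$$

where $\lambda_n=1+\nu(u)+\nu(uw_n)$. Since $\nu(g)=0$ and $s\le1$,

$$|\lambda_n-1|\le r^2s^2+\|u\|\,\|w_n\|\le3rs^2\le3r<\tfrac12.\tag{3.1}$$

Thus $M_{n+1}=\lambda_nM_n\ne0$ and $w_{n+1}=Q(w_n+u+uw_n)/\lambda_n$, which has mean zero. As $\|u+uw_n\|\le4rs$ and $(4A+3)r\le1/A$,

$$\|w_{n+1}\|_*\le\frac{(1-1/A)s+4Ars}{1-3r}\le s.$$

This completes the induction.

Each $\lambda_j=M_{j+1}/M_j$ is analytic in $z$ and equals $1$ at $z=0$. By (3.1), its principal logarithm satisfies $|\log\lambda_j|\le6rs^2\le s^2$. Take $\Lambda_n=\sum_{j=0}^{n-1}\log\lambda_j$. ∎

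We use Esséen's smoothing lemma in the following form (Feller (1971), Section XVI.3). If $W$ has mean zero and characteristic function $\varphi$, then for every $R>0$

$$\Delta(W)\le\frac1\pi\int_{-R}^R\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,R}.\tag{3.2}$$

**THEOREM 3.1.** *If $|g|\le b$ and $\sigma_n>0$, then*

$$\Delta(S_n/\sigma_n)\le\frac{30}{r^3}\cdot\frac{b\,ns^2}{\sigma_n^3}.$$

PROOF. By scaling, assume $b=1$. By Lemma 3.1 and Cauchy's estimates, the $k$th Taylor coefficient of $\Lambda_n$ at $0$ has modulus at most $ns^2r^{-k}$. The series begins with $\sigma_n^2z^2/2$. Hence

$$\sigma_n^2\le2ns^2/r^2,\qquad|\Lambda_n(z)-\sigma_n^2z^2/2|\le2ns^2|z/r|^3\quad(|z|\le r/2).\tag{3.3}$$

Put $L=2ns^2/(r\sigma_n)^3$ and $R=1/(4L)$. The first inequality gives $R\le r\sigma_n/4$. So for $|t|\le R$ the characteristic function of $S_n/\sigma_n$ is $\varphi(t)=e^{-t^2/2+\theta}$ with $|\theta|\le L|t|^3\le t^2/4$. Since $|e^\theta-1|\le|\theta|e^{|\theta|}$,

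$$|\varphi(t)-e^{-t^2/2}|\le L|t|^3e^{-t^2/4}.$$

Now (3.2) gives $\Delta(S_n/\sigma_n)\le\{4/\sqrt\pi+96/(\pi\sqrt{2\pi})\}L<15L$. ∎

It remains to bound the variance from below. Because the kernel is nonnegative, this needs no assumption on the joint densities.

**LEMMA 3.2.** *Suppose that $Y_1$ has a density $f$ which is positive and continuous at $a\in\mathbb R^d$. Let $H$ be a bounded probability density on $\mathbb R^d$, and put $\xi_j=H((a-Y_j)/h)$ and $m=E\xi_1^2$. Then, for all sufficiently small $h$ and all $n$,*

$$m\gg h^d,\qquad V(\xi_1+\dots+\xi_n)\ge nm/2.$$

PROOF. We have $m=h^d\int H^2(u)f(a-hu)\,du$, so the first assertion follows from Fatou's lemma. Let $\mu=E\xi_1$. Splitting according to whether $f(Y_1)\le M$, we get

$$\mu\le Mh^d+\{m\,P(f(Y_1)>M)\}^{1/2}.$$

Divide by $\sqrt m$, and let $h\to0$ and then $M\to\infty$. This shows that $\delta=\mu^2/m\to0$.

Since $\xi_j\ge0$, every covariance is at least $-\mu^2$. Together with (2.2) this gives

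$$\frac{V(\xi_1+\dots+\xi_n)}{nm}\ge1-\delta-2\sum_{k\ge1}\min(\delta,q_k).$$

The right side tends to $1$ by (2.1) and dominated convergence. ∎

**THEOREM 3.2 (RATE OF CONVERGENCE TO NORMALITY).** *Under the assumptions of Section 2, if $f$ is positive and continuous at $x$, then*

$$\sup_t\Big|P\Big(\frac{\hat f_n(x)-E\hat f_n(x)}{\sqrt{V(\hat f_n(x))}}\le t\Big)-\Phi(t)\Big|\ll(nh)^{-1/2}.$$

*In particular, the rate is $O(n^{-2/5})$ when $h\asymp n^{-1/5}$.*

PROOF. Take $d=1$, $a=x$, $H=K$ and $g(Y_j)=\xi_j-E\xi_j$. Then $|g|\le\sup K$, $s^2\le m$ and, by Lemma 3.2, $\sigma_n^2\ge nm/2$. Theorem 3.1 gives the bound $O((nm)^{-1/2})$, and $m\gg h$. ∎

## 4. Rate of Convergence to Normality of the Joint Density Estimate

Write $v_n^2=V(\hat f_n(x,y))$.

**THEOREM 4.1.** *Under the assumptions of Section 2, if the joint density is positive and continuous at $(x,y)$, then*

$$\Delta\big(\{\hat f_n(x,y)-E\hat f_n(x,y)\}/v_n\big)\ll(nh^2)^{-1/2}.$$

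PROOF. Repeat the proof of Theorem 3.2 with $d=2$, $a=(x,y)$, $H=K_2$ and $n-1$ summands. ∎

For centring at the true values we add the following assumptions, with constants $B$ and $\varepsilon>0$.

**(C1)** $h\asymp n^{-1/5}$, and $K$ and $K_2$ have zero first moments and finite second moments.

**(C2)** The densities of $X_1$, $(X_1,X_2)$, $(X_1,X_2,X_3)$ and $(X_1,X_2,X_k,X_{k+1})$, $k\ge3$, exist and are bounded by $B$.

**(C3)** For the density at $a=x$, and for the joint density at $a=(x,y)$, we have $f(a)\ge\varepsilon$, and there is a vector $\ell$ with $|\ell|\le B$ such that

$$|f(a+w)-f(a)-\ell\cdot w|\le B|w|^2\quad\text{for all }w.$$

The last inequality holds for some $B$ whenever $f$ is bounded and twice continuously differentiable near $a$. Thus, apart from positivity, (C1)–(C3) follow from the assumptions of Basu and Sahoo.

**LEMMA 4.1.** *Under (C1)–(C3),*

$$E\hat f_n(x)=f(x)+O(h^2),\qquad E\hat f_n(x,y)=f(x,y)+O(h^2),$$

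$$v_n^2=\frac{f(x,y)\int K_2^2}{nh^2}\{1+O(h^{1/2})\}.$$

*The constants depend only on $N,\rho,B,\varepsilon$, the kernels and the sequence $h(n)$.*

PROOF. Integrating the expansion in (C3) against the kernels gives the two means, since $1/n\ll h^2$. Let $\xi_j=K_2((a-Y_j)/h)$ with $a=(x,y)$. Integrating the expansion against $K_2^2$ gives

$$E\xi_1^2=h^2\Big\{f(x,y)\int K_2^2+O(h)\Big\}.$$

By (C2), $E\xi_1\le Bh^2$, and $E\xi_1\xi_{k+1}\le Bh^4$ for $k\ge2$.

For $k=1$, let $\kappa_1,\kappa_2$ be the marginals of $K_2$. By the Cauchy–Schwarz inequality,

$$\kappa_1^2(u)\le\pi\,(\sup K_2)\int(1+v^2)K_2(u,v)\,dv.$$

So $\kappa_1$, and likewise $\kappa_2$, is square integrable. Therefore

$$E\xi_1\xi_2\le Bh^3\int\kappa_2(v)\,\kappa_1\big(v+(x-y)/h\big)\,dv\ll h^3.$$

Combining these bounds with (2.2), we have for all $k\ge1$

$$|\mathrm{Cov}(\xi_1,\xi_{k+1})|\ll\min(h^3,h^2q_k)\le h^{5/2}q_k^{1/2}.$$

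By (2.1), the sum over $k$ is $O(h^{5/2})$. The variance formula follows. ∎

**THEOREM 4.2.** *Under the assumptions of Section 2 and (C1)–(C3),*

$$\Delta\big(\{\hat f_n(x,y)-f(x,y)\}/v_n\big)\ll n^{-1/10}.$$

PROOF. By Lemma 4.1, this statistic differs from that of Theorem 4.1 by a constant of size $O(h^2/v_n)=O(n^{-1/10})$. The derivative of $\Phi$ is bounded. ∎

## 5. Rate of Convergence to Normality of the Transition Density Estimate

The transition density, its estimate and the asymptotic variance are

$$p=\frac{f(x,y)}{f(x)},\qquad\hat p_n=\frac{\hat f_n(x,y)}{\hat f_n(x)},\qquad\tau_n^2=\frac{f(x,y)\int K_2^2}{nh^2f^2(x)}.$$

We set $\hat p_n=0$ when $\hat f_n(x)=0$.

**THEOREM 5.1.** *Under the assumptions of Section 2 and (C1)–(C3),*

$$\Delta\big((\hat p_n-p)/\tau_n\big)\le Cn^{-1/10}\qquad(n\ge n_0).$$

*If also $K_2(u,v)\le BK(u)$ for all $u,v$, as holds for $K_2(u,v)=K(u)K(v)$ when $B\ge\sup K$, then $\tau_n^2$ may be replaced by the exact variance $V(\hat p_n)$.*

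*The constants $C$ and $n_0$ depend only on $N,\rho,B,\varepsilon$, the kernels and the sequence $h(n)$. The bound is therefore uniform over all points and all Markov sequences satisfying the assumptions with the same constants.*

PROOF. Put $\eta=n^{-1/10}$, so that $h\asymp\eta^2$, $\tau_n\asymp\eta^3$ and $(nh)^{-1/2}\asymp\eta^4$. Throughout, $n$ is large and the constants depend only on the quantities listed. Define

$$U=\frac{\hat f_n(x,y)-p\hat f_n(x)}{f(x)},\qquad D=1-\frac{\hat f_n(x)}{f(x)}.$$

Then $\hat p_n-p=U/(1-D)$ whenever $D\ne1$.

*The numerator.* Let

$$G_j=K_2\Big(\frac{x-X_j}h,\frac{y-X_{j+1}}h\Big)-phK\Big(\frac{x-X_j}h\Big),\qquad U_0=\frac1{nh^2f(x)}\sum_{j=1}^{n-1}(G_j-EG_j).$$

The variables $U-EU$ and $U_0$ differ only by the centred $n$th term of $\hat f_n(x)$, multiplied by $p/f(x)$. With Lemma 4.1 this gives the nonrandom bounds

$$|U-EU-U_0|\ll(nh)^{-1}\asymp\eta^8,\qquad|U-U_0|\ll\eta^4.\tag{5.1}$$

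Since $EK^2((x-X_1)/h)\ll h$, (2.2) shows that the terms involving $K$ contribute to $U_0$ a variable with standard deviation $O(\eta^4)$. By the triangle inequality and Lemma 4.1,

$$\omega_n:=\sqrt{V(U_0)}=v_n/f(x)+O(\eta^4)=\tau_n\{1+O(\eta)\}.\tag{5.2}$$

Apply Theorem 3.1 to the sum of the $G_j-EG_j$. Here $b\ll1$, $s^2\ll h^2$, and the variance of the sum has order $nh^2$ by (5.2). Hence

$$\Delta(Z)\ll\eta^3,\qquad\text{where }Z=U_0/\omega_n.\tag{5.3}$$

*The denominator.* The sum $S_n=nh\{\hat f_n(x)-E\hat f_n(x)\}$ has bounded summands and $ns^2\ll nh$. After rescaling $g$, (3.3) gives $E\exp(\pm S_n/\sqrt{nh})\ll1$. Also $|ED|\ll\eta^4$. Markov's inequality therefore yields, for some $c>0$,

$$P(|D|>\eta)\le P\big(|S_n|>\tfrac12\eta\,nhf(x)\big)\ll\exp(-cn^{3/10}).\tag{5.4}$$

*The ratio.* We argue as in Michel and Pfanzagl (1971). Let $\tau_n'$ be any constants with $\tau_n'=\omega_n\{1+O(\eta)\}$, and put $W=(\hat p_n-p)/\tau_n'$. On the event $|D|\le\eta$, (5.1) gives $Z=\alpha W+\beta$, where

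$$\alpha=(1-D)\tau_n'/\omega_n=1+O(\eta),\qquad\beta=(U_0-U)/\omega_n=O(\eta).$$

So on this event, for a suitable $C_1$ and all $t$,

$$Z\le t-C_1\eta(1+|t|)\ \Longrightarrow\ W\le t\ \Longrightarrow\ Z\le t+C_1\eta(1+|t|).$$

If $C_1\eta\le1/2$, every point between these two thresholds has modulus at least $(|t|-1)/2$. By the mean value theorem,

$$|\Phi(t\pm C_1\eta(1+|t|))-\Phi(t)|\ll\eta$$

uniformly in $t$. Now (5.3) and (5.4) give $\Delta(W)\ll\eta$. By (5.2) we may take $\tau_n'=\tau_n$, which proves the first assertion.

*The exact variance.* If $K_2(u,v)\le BK(u)$, then $0\le\hat p_n\le B/h$, and so $|\hat p_n-p-U|\ll h^{-2}$ everywhere. On the event $|D|\le\eta$ we have the better bound

$$|\hat p_n-p-U|=|UD/(1-D)|\le2\eta|U|.$$

By (5.1) and (5.2), $EU^2\ll\eta^6$. Using (5.1) and (5.4),

$$E(\hat p_n-p-U_0)^2\ll\eta^2EU^2+h^{-4}\exp(-cn^{3/10})+\eta^8\ll\eta^8.$$

Thus $\sqrt{V(\hat p_n)}=\omega_n+O(\eta^4)=\omega_n\{1+O(\eta)\}$, and this too is an admissible choice of $\tau_n'$. ∎

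## 6. Concluding Remarks

Basu and Sahoo conjectured that the rates in their Theorems 4.2 and 5.2 could be improved to $n^{-1/7}(\log n)^3$. The bias prevents this. Take independent standard normal observations, standard normal kernels, $x=y=0$ and $h=n^{-1/5}$. Then

$$E\hat f_n(0)=\frac1{\sqrt{2\pi(1+h^2)}},\qquad E\hat f_n(0,0)=\frac{1-1/n}{2\pi(1+h^2)}.$$

Hence $E\hat f_n(0,0)-f(0,0)\sim-h^2/(2\pi)$ and $f(0)EU\sim-h^2/(4\pi)$. By Theorem 4.1, (5.1) and (5.3), the probabilities

$$P(\hat f_n(0,0)\le f(0,0))\qquad\text{and}\qquad P(\hat p_n\le p)=P(U\le0)$$

both exceed $1/2$ by a quantity of exact order $n^{-1/10}$. So the rates in Theorems 4.2 and 5.1 above are sharp.

Theorem 5.2 of Basu and Sahoo writes $V$ for the variance of the ratio, and their formula (5.2) gives the asymptotic variance $\tau_n^2$. Without a relation between the two kernels, the exact variance can be infinite. Take independent standard normal observations, $K(u)=\frac{15}{16}(1-u^2)_+^2$ and a normal $K_2$. If $X_2,\dots,X_n\in(x+2h,x+3h)$ and $X_1=x+h(1-t)$ with $0<t<1$, then $\hat p_n\ge c_nt^{-2}$ for some $c_n>0$. Thus $E\hat p_n^2=\infty$ for every $n\ge2$.

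Their theorem also takes a supremum over a class defined only through bounds on the marginal density. Further common constants, such as those in Theorem 5.1, are needed. Consider Gaussian autoregressions of order one with standard normal marginal, a product kernel and $y=x$. Each is a $G_2$-sequence, but $p\to\infty$ as the correlation tends to $1$, while $\hat p_n\le(\sup K)/h$. For each fixed $n$, some such sequence therefore has $P(\hat p_n<p)=1$. Its distance from normality is at least $1/2$ under any positive scaling.

Finally, positivity cannot be omitted. If a density vanishes near the point and the kernel has compact support, its estimate is almost surely zero for large $n$.
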